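# Weak limits of tensors with bounded tree-based rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether tensors of bounded tree-based rank can converge weakly to a non-zero tensor whose minimal subspaces are all zero. They can, even in a Hilbert tensor space whose norm lies, up to constants, between the injective and the projective norm. As a consequence, the existence theorem for best approximations in topological tree-based formats needs a further hypothesis. For a reflexive completion under such a norm, we prove that best approximations exist for all equivalent norms if and only if the tensor product is weakly sequentially continuous. We also give inner and outer bounds for the weak closure of a format, which coincide in order two. Finally, we construct a reflexive Banach space $R$ and weakly null sequences in $R$ and $R^*$ whose tensor products converge weakly to a non-zero element of the completed projective tensor product.

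## 1 Introduction

Many numerical methods for high-dimensional problems minimise a distance or an energy over a set of low-rank tensors, such as the Tucker or the hierarchical format (see the monograph [10]). The usual way to obtain a minimiser is to show that this set contains its weak limits.

Falcó and Hackbusch [7] approached this problem by extending minimal subspaces to topological tensors and proving that their dimensions cannot increase in a weak limit. Falcó, Hackbusch and Nouy [8] carried the method over to an arbitrary dimension tree with a norm at each vertex. Their final theorem concerns a reflexive tensor space in which each of these norms dominates the corresponding injective norm. It asserts that the tensors of bounded tree-based rank form a weakly closed set and that best approximations exist.

For the projective norm in order two, Petitjean [13] proved that the elementary tensors form a weakly closed set when one factor has the approximation property; see [9] for an earlier result on bounded sets. Under that hypothesis he answered a question of Rodríguez and Rueda Zoca [14]: if $(x_n)$ and $(y_n)$ are weakly null and $(x_n\otimes y_n)$ converges weakly, must the limit be zero?

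The method of [7, 8] bounds the minimal subspaces of the limit, and then needs these subspaces to account for the whole limit. We therefore ask whether a weak limit of low-rank tensors can have a part that its minimal subspaces do not detect. We call such a part *invisible*. It turns out that invisible limits occur, and that the final theorem of [8] is false as stated. The theorem is true when zero is the only invisible tensor, which covers the usual $L^p$ spaces.

The plan is the following. Section 2 introduces invisible tensors and gives a counterexample in a Hilbert space. In Section 3 we find, for reflexive spaces, the exact condition that restores the existence theorem for all equivalent norms (Theorem 1). It depends neither on the tree nor on the rank.

Section 4 treats the weak topology itself. Theorem 2 determines the weak closure in order two. In any order, it characterises weak closedness for norms that are compatible with all splittings of the variables. A converse to Petitjean's theorem follows. Section 5 contains the main construction, Theorem 3, which shows that invisible sequential limits occur even for the projective norm with reflexive factors. Thus the question of [14] has a negative answer in general.

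## 2 Minimal subspaces and invisible tensors

### 2.1 Definitions and notation

Let $D=\{1,\dots,d\}$ with $d\ge2$, and let $V_1,\dots,V_d$ be non-zero real Banach spaces. For $\emptyset\neq\alpha\subset D$, let $\mathbf V_\alpha={}_a\bigotimes_{j\in\alpha}V_j$ be the algebraic tensor space. For $\mathbf v\in\mathbf V_D$ and $\alpha\ne D$, the *minimal subspace* $U^{\min}_\alpha(\mathbf v)$ is the smallest $U\subset\mathbf V_\alpha$ with $\mathbf v\in U\otimes_a\mathbf V_{D\setminus\alpha}$.

A *dimension partition tree* $T_D$ has root $D$ and the singletons as leaves. The sons $S(\alpha)$ of each interior vertex $\alpha$ partition it into at least two parts. Given positive integers $\mathfrak r=(r_\alpha)$, we put
$$\mathcal{FT}_{\le\mathfrak r}=\{\mathbf v\in\mathbf V_D:\ \dim U_\alpha^{\min}(\mathbf v)\le r_\alpha\ \text{ for all }\alpha\in T_D\setminus\{D\}\}.$$
This cone contains the elementary tensors. With $\mathbf v$, it contains $(A_1\otimes\dots\otimes A_d)\mathbf v$ for all linear maps $A_j:U_j^{\min}(\mathbf v)\to V_j$.

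An *elementary functional* over $\alpha$ is a product $\bigotimes_{j\in\alpha}\varphi_j$ with $\varphi_j\in V_j^*$. We write $\|\cdot\|_\vee$ and $\|\cdot\|_\wedge$ for the injective and projective norms [15]. Throughout, $\mathbf X$ is the completion of $\mathbf V_D$ under a norm satisfying
$$\|\cdot\|_\vee\lesssim\|\cdot\|\lesssim\|\cdot\|_\wedge .\tag{1}$$
The second inequality says that the tensor product map is continuous. By the first, elementary functionals extend continuously to $\mathbf X$.

In the topological tree-based format of [8], each $\mathbf V_\alpha$, $\alpha\in T_D$, has a norm $\|\cdot\|_\alpha$ with completion $\mathbf X_\alpha$. The conditions imposed there are
$$\|\cdot\|_\vee\lesssim\|\cdot\|_\alpha\lesssim\|\cdot\|_\wedge\quad\text{on }\ {}_a\!\bigotimes_{\beta\in S(\alpha)}\mathbf X_\beta\tag{2}$$
at every interior vertex. By induction from the leaves, (2) implies (1) for the norm at the root.

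### 2.2 Invisible tensors

If $\boldsymbol\varphi$ is an elementary functional over $D\setminus\{j\}$, then $id_j\otimes\boldsymbol\varphi$ extends to a bounded map $\mathbf X\to V_j$. As in [7], for $\mathbf w\in\mathbf X$ we let $U_j^{\min}(\mathbf w)$ be the span of the vectors $(id_j\otimes\boldsymbol\varphi)\mathbf w$.

**Definition 1.** A tensor $\mathbf z\in\mathbf X$ is *invisible* if all elementary functionals vanish on it or, equivalently, if $U_j^{\min}(\mathbf z)=\{0\}$ for all $j$. The closed subspace of invisible tensors is denoted by $\mathbf N$.

We have $\mathbf N\cap\mathbf V_D=\{0\}$. However, $\mathbf N$ need not be zero: it is the kernel of the natural map from $\mathbf X$ to the injective completion, and (1) does not make this map one-to-one. If the $A_j$ are bounded and of finite rank, then $\bigotimes_jA_j$ extends to a bounded operator $\mathbf X\to\mathbf V_D$ that vanishes on $\mathbf N$.

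The method of [7, 8] yields the following statement.

**Proposition 1.** *The weak closure of $\mathcal{FT}_{\le\mathfrak r}$ is contained in $\mathcal{FT}_{\le\mathfrak r}+\mathbf N$. In particular, $\mathcal{FT}_{\le\mathfrak r}$ is weakly closed if $\mathbf N=\{0\}$.*

*Proof.* For $\alpha\in T_D\setminus\{D\}$, consider the functions
$$\mathbf w\mapsto\det\big((\boldsymbol\varphi_i\otimes\boldsymbol\psi_k)(\mathbf w)\big)_{i,k=0}^{r_\alpha},$$
where the $\boldsymbol\varphi_i$ and $\boldsymbol\psi_k$ are elementary functionals over $\alpha$ and $D\setminus\alpha$. They are weakly continuous, and their common zero set in $\mathbf V_D$ is $\mathcal{FT}_{\le\mathfrak r}$.

Let $\mathbf w$ lie in the weak closure. These functions vanish at $\mathbf w$, so $\dim U_j^{\min}(\mathbf w)\le r_{\{j\}}$. Take bounded projections $P_j$ onto $U_j^{\min}(\mathbf w)$ and put $\mathbf u=(\bigotimes_jP_j)\mathbf w\in\mathbf V_D$. Each $\varphi_j-P_j^*\varphi_j$ vanishes on $U_j^{\min}(\mathbf w)$. Replacing one factor at a time, we find that elementary functionals agree at $\mathbf u$ and $\mathbf w$. Hence $\mathbf w-\mathbf u\in\mathbf N$, and the determinants vanish at $\mathbf u$. ∎

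**Remark 1.** Suppose that $\|\bigotimes_jA_j\|\lesssim\prod_j\|A_j\|$ for all bounded operators $A_j$ on $V_j$, and that the $V_j$ have the bounded approximation property. Then products of finite-rank operators converge pointwise to the identity of $\mathbf X$, so $\mathbf N=\{0\}$. This applies to canonical Hilbert tensor spaces and to $L^p$ of a product measure, $1\le p<\infty$.

The next two examples satisfy all hypotheses of the final theorem of [8].

**Example 1 (an invisible limit).** Let $T_D$ be any tree and let $V_j=\ell_2$. Use the canonical Hilbert norm $\|\cdot\|_2$ at all vertices except the root. At the root, put
$$\|\mathbf u\|^2=\|\mathbf u\|_2^2+\Delta(\mathbf u)^2,\qquad \Delta(\mathbf u)=\sum_n\mathbf u_{n,\dots,n}.$$
The root has at least two sons, so the Cauchy–Schwarz inequality gives $|\Delta(\bigotimes_{\beta\in S(D)}\mathbf v_\beta)|\le\prod_\beta\|\mathbf v_\beta\|_2$. Thus (2) holds.

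The map $\mathbf u\mapsto(\mathbf u,\Delta(\mathbf u))$ is an isometry into $\ell_2(\mathbb N^d)\oplus_2\mathbb R$, and under it
$$e_n\otimes\dots\otimes e_n\rightharpoonup(0,1).$$
Hence its range is dense, $\mathbf X=\ell_2(\mathbb N^d)\oplus_2\mathbb R$ and $\mathbf N=\{0\}\oplus\mathbb R$. None of the sets $\mathcal{FT}_{\le\mathfrak r}$ is weakly sequentially closed in this Hilbert space.

**Example 2 (no best approximation).** Take $d=2$ in Example 1. Fix $r\ge1$ and put
$$\kappa=\frac2{r+1},\qquad K=\operatorname{diag}(\kappa2^{-n})_{n\ge1},\qquad \mathbf v=(-K,1)\in\mathbf X.$$
Let $\mathbf u\neq0$ have rank at most $r$, trace $t$ and nuclear norm $\nu$. Then $\|\mathbf u\|_2^2\ge\nu^2/r$. The diagonal entries of $2K-\kappa I$ lie in $(-\kappa,\kappa)$, so the singular value decomposition of $\mathbf u$ gives $2\langle K,\mathbf u\rangle>\kappa t-\kappa\nu$. Therefore
$$\|\mathbf v-\mathbf u\|^2-\|K\|_2^2>\Big(\frac{\nu^2}r-\kappa\nu\Big)+\big(\kappa t+(1-t)^2\big)\ge\kappa-\frac{(r+1)\kappa^2}4=\frac1{r+1}.$$
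For $\mathbf u=0$ the left side is $1$. Along $\mathbf u_n=\frac1{r+1}\sum_{i=n+1}^{n+r}e_i\otimes e_i$ it tends to $1/(r+1)$. So $\mathbf v$ has no best approximation of rank at most $r$.

## 3 On the existence of best approximations

The condition $\mathbf N=\{0\}$ is sufficient for existence in reflexive spaces, but Example 3 will show that it is not necessary. The exact condition is the following.

**Theorem 1.** *Assume (1) and let $\mathbf X$ be reflexive. For any tree $T_D$ and any positive ranks $\mathfrak r$, the following are equivalent.*

*(a) If $x^j_n\rightharpoonup x^j$ in $V_j$ for each $j$, then $\bigotimes_jx_n^j\rightharpoonup\bigotimes_jx^j$ in $\mathbf X$.*

*(b) The set $\mathcal{FT}_{\le\mathfrak r}$ is weakly sequentially closed.*

*(c) For every equivalent norm on $\mathbf X$, every element of $\mathbf X$ has a best approximation in $\mathcal{FT}_{\le\mathfrak r}$.*

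*Proof.* By (1), each $V_j$ is isomorphic to a closed subspace of $\mathbf X$, and is thus reflexive.

(a)⇒(b). Let $\mathbf v_n\in\mathcal{FT}_{\le\mathfrak r}$ converge weakly to $\mathbf w$. Expand $\mathbf v_n$ in the product of Auerbach bases of the spaces $U_j^{\min}(\mathbf v_n)$. The coefficients are bounded by $\|\mathbf v_n\|_\vee$. Along a subsequence, the dimensions are constant, the coefficients converge and the basis vectors converge weakly. By (a), $\mathbf w\in\mathbf V_D$. Proposition 1 and $\mathbf N\cap\mathbf V_D=\{0\}$ give $\mathbf w\in\mathcal{FT}_{\le\mathfrak r}$.

(b)⇒(c). A minimising sequence has a weakly convergent subsequence, and equivalent norms are weakly lower semicontinuous.

(c)⇒(a). Suppose that (a) fails. Write $x_n^j=x^j+(x_n^j-x^j)$ and expand the product. One of the terms containing a difference is not weakly null. After passing to a subsequence, we obtain elementary tensors
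$$\mathbf v_n=\bigotimes_jy_n^j\rightharpoonup\mathbf z\ne0$$
with bounded factors, one of which, say $y^1_n$, is weakly null. Thus $\mathbf z\in\mathbf N$. Some other space, say $V_2$, is infinite-dimensional. Otherwise the other factors would converge in norm along a subsequence, forcing $\mathbf z=0$.

Discarding finitely many terms, we may assume that the closed convex hull of the $\mathbf v_n$ does not contain $0$. Then $\inf_n\|y_n^1\|>0$, so $(y_n^1)$ has a basic subsequence by the Bessaga–Pełczyński principle [1]. Keeping every second term of it, we may assume that the closed span of the $y_n^1$ has infinite codimension. Let $\mathcal K$ be the closed convex hull of the remaining $\mathbf v_n$.

Choose bounded projections $P_1,P_2$ of rank $r_{\{1\}}+1$, with $P_1y_n^1=0$ for all $n$, and $P_j$ of rank one for $j\geq 3$. The projection $\Pi=\bigotimes_jP_j$ vanishes on $\mathcal K$ and preserves $\mathcal{FT}_{\le\mathfrak r}$. Its range contains a tensor $\mathbf p\notin\mathcal{FT}_{\le\mathfrak r}$. Since $\mathcal{FT}_{\le\mathfrak r}\cap\Pi\mathbf X$ is closed, we can fix $\delta>0$ with
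$$\delta\|\Pi\|<\operatorname{dist}(\mathbf p,\mathcal{FT}_{\le\mathfrak r}\cap\Pi\mathbf X).$$
The convex hull of $\delta B_{\mathbf X}\cup(\mathbf p-\mathcal K)\cup(\mathcal K-\mathbf p)$ is weakly compact. It is the closed unit ball of an equivalent norm $|\cdot|$.

Let $\mathbf u\in\mathcal{FT}_{\le\mathfrak r}$ satisfy $|\mathbf p-\mathbf u|\le1$, and consider any convex representation
$$\mathbf p-\mathbf u=\lambda_0\delta\mathbf b+\lambda_1(\mathbf p-\mathbf k_1)+\lambda_2(\mathbf k_2-\mathbf p),\qquad\|\mathbf b\|\le1,\quad\mathbf k_1,\mathbf k_2\in\mathcal K.$$
With $\lambda=\lambda_0+2\lambda_2$ we get $\Pi\mathbf u=\lambda\mathbf p-\lambda_0\delta\,\Pi\mathbf b$. If $\lambda>0$, the tensor $\Pi\mathbf u/\lambda$ contradicts the choice of $\delta$. Hence $\lambda_0=\lambda_2=0$ and $\mathbf u\in\mathcal K$. Moreover $|\mathbf p-\mathbf u|=1$, because an interior point of the ball has a representation with $\lambda_0>0$.

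As $\mathcal K$ is separable, there are elementary functionals $\boldsymbol\varphi_k$ of norm at most one with no common zero in $\mathcal K\setminus\mathbf N$. Define the equivalent norm
$$\|\mathbf w\|'=|\mathbf w|+\sum_{k\ge1}2^{-k}|\boldsymbol\varphi_k(\mathbf w-\Pi\mathbf w)|.$$
A tensor in $\mathcal{FT}_{\le\mathfrak r}\cap\mathcal K$ is algebraic and non-zero, so it is not invisible. Consequently $\|\mathbf p-\mathbf u\|'>1$ for all $\mathbf u\in\mathcal{FT}_{\le\mathfrak r}$. On the other hand,
$$\|\mathbf p-\mathbf v_n\|'\le1+\sum_k2^{-k}|\boldsymbol\varphi_k(\mathbf v_n)|\longrightarrow1 .$$
So (c) fails. ∎

Conditions (2) are unaffected by an equivalent change of the root norm. Hence Example 1 and Theorem 1 give a counterexample to existence for every tree and all positive ranks. For $d=2$, condition (a) says that every element of $\mathbf X^*$ is compact as an operator $V_1\to V_2^*$.

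## 4 On the weak closure of $\mathcal{FT}_{\le\mathfrak r}$

We now pass from sequences to the weak topology. Reflexivity is no longer assumed.

**Definition 2.** A *section* over $\emptyset\ne\beta\subsetneq D$ is a linear form $\mathbf v\mapsto\psi(\mathbf v\otimes\mathbf w)$ on $\mathbf V_\beta$, where $\psi\in\mathbf X^*$ and $\mathbf w\in\mathbf V_{D\setminus\beta}$. A functional in $\mathbf X^*$ is *reducible* if, on $\mathbf V_D$, it is a finite sum of tensor products of sections, each product taken over a non-trivial partition of $D$. We denote by $\mathbf N_0$ the common kernel of the reducible functionals.

Elementary functionals are reducible, so $\mathbf N_0\subset\mathbf N$. For $d=2$ the sections belong to $V_1^*$ or $V_2^*$, and $\mathbf N_0=\mathbf N$.

**Definition 3.** The norm is *compatible with all splittings* if it belongs, together with the norms of the $V_j$, to a family of norms $\|\cdot\|_\alpha$ on $\mathbf V_\alpha$, $\emptyset\neq\alpha\subset D$, with the following property. For all disjoint non-empty $\beta,\gamma$,
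$$\|\cdot\|_{\vee(\mathbf V_\beta,\mathbf V_\gamma)}\lesssim\|\cdot\|_{\beta\cup\gamma}\lesssim\|\cdot\|_{\wedge(\mathbf V_\beta,\mathbf V_\gamma)}.\tag{3}$$

This holds for the projective norm in every order, and for every norm satisfying (1) when $d=2$.

The proof below differentiates a vanishing minor at a point of maximal rank. This device is known from the theory of locally linearly dependent operators [2] and from work on partition rank [3, 12].

**Theorem 2.** *Assume (1). For any tree and any positive ranks,*
$$\mathcal{FT}_{\le\mathfrak r}+\mathbf N_0\ \subset\ \overline{\mathcal{FT}_{\le\mathfrak r}}^{\,w}\ \subset\ \mathcal{FT}_{\le\mathfrak r}+\mathbf N .$$
*For $d=2$ these three sets coincide. If the norm is compatible with all splittings, then $\mathcal{FT}_{\le\mathfrak r}$ is weakly closed if and only if $\mathbf N=\{0\}$.*

*Proof.* The second inclusion is Proposition 1. For the first, take $\mathbf u\in\mathcal{FT}_{\le\mathfrak r}$, $\mathbf z\in\mathbf N_0$ and a finite-dimensional subspace $F\subset\mathbf X^*$. By density we may assume $\mathbf u\ne0$. Fix $\varphi_j\in V_j^*$ with $(\bigotimes_j\varphi_j)(\mathbf u)=1$.

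Let $\mathcal A_j$ be the space of linear maps $U_j^{\min}(\mathbf u)\to V_j$. Each tuple $A=(A_2,\dots,A_d)$ with $A_j\in\mathcal A_j$ defines a bilinear form on $F\times\mathcal A_1$ by
$$M_A(\phi,B)=\phi\big((B\otimes A_2\otimes\dots\otimes A_d)\mathbf u\big).$$
Let $\rho$ be the largest rank of these forms. Minors are polynomials in $A$, so this rank is attained on a dense set. Fix $A$ in that set. Choose $\phi_1,\dots,\phi_\rho\in F$ and $B_1,\dots,B_\rho\in\mathcal A_1$ with $M_A(\phi_i,B_k)=\delta_{ik}$. Then $F$ is spanned by the $\phi_i$ and by $F_0=\{\phi\in F:M_A(\phi,\cdot)=0\}$.

We claim that every $\phi_0\in F_0$ is reducible. Given $x_j\in V_j$, put
$$B_0=\varphi_1(\cdot)x_1,\qquad A_j(t)=A_j+t_j\varphi_j(\cdot)x_j\quad(j\ge2).$$
By maximality of $\rho$,
$$\det\big(M_{A(t)}(\phi_i,B_k)\big)_{i,k=0}^\rho=0\qquad\text{for all }t.\tag{4}$$
Consider the coefficient of $\prod_{j\in\beta}t_j$ in the entry $(i,k)$, as a function of the $x_j$. For $k\ge1$ it is a section over $\beta$, or a constant if $\beta=\emptyset$. For $k=0$ it is a section over $\beta\cup\{1\}$, unless this set is $D$, in which case it equals $\phi_i(x_1\otimes\dots\otimes x_d)$.

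Now take the coefficient of $t_2\cdots t_d$ in (4). The terms that draw all the $t_j$ from column $0$ add up to $\phi_0(x_1\otimes\dots\otimes x_d)$, since the cofactors of that column at $t=0$ are $1,0,\dots,0$. Every other term is a multiple of a product of at least two sections. This proves the claim.

It follows that $F_0$ annihilates $\mathbf z$. So $B=\sum_k\phi_k(\mathbf z)B_k$ satisfies $M_A(\phi,B)=\phi(\mathbf z)$ for all $\phi\in F$. The tensor
$$\big((id+B)\otimes A_2\otimes\dots\otimes A_d\big)\mathbf u\in\mathcal{FT}_{\le\mathfrak r}$$
therefore has the same values on $F$ as $(id\otimes A_2\otimes\dots\otimes A_d)\mathbf u+\mathbf z$. Letting the $A_j$ tend to the inclusion maps proves the first inclusion.

Finally, assume (3) and $\mathbf N\neq\{0\}$. Choose a minimal $\alpha\subset D$ such that the completion $\mathbf X_\alpha$ contains an invisible $\mathbf z\ne0$. Then $\#\alpha\ge2$. By (3), sections and their products are continuous. Hence every reducible functional on $\mathbf X_\alpha$ is a sum of products $\psi_\beta\otimes\psi_\gamma$, where $\{\beta,\gamma\}$ partitions $\alpha$, $\psi_\beta\in\mathbf X_\beta^*$ and $\psi_\gamma\in\mathbf X_\gamma^*$.

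The contractions $id\otimes\psi_\gamma$ and $\psi_\beta\otimes id$ are bounded by (3). For every elementary $\boldsymbol\varphi$ over $\beta$, the tensor $(\boldsymbol\varphi\otimes id)\mathbf z\in\mathbf X_\gamma$ is invisible, and so it is zero by minimality. Thus $(id\otimes\psi_\gamma)\mathbf z\in\mathbf X_\beta$ is invisible, and it is zero too. Consequently all reducible functionals vanish at $\mathbf z$.

By the first inclusion, $\mathbf z$ lies in the weak closure of the elementary tensors of $\mathbf X_\alpha$. If $\alpha\neq D$, we multiply by a fixed non-zero elementary tensor over $D\setminus\alpha$, which by (3) embeds $\mathbf X_\alpha$ isomorphically into $\mathbf X$. We obtain a non-zero invisible tensor in the weak closure of $\mathcal{FT}_{\le\mathfrak r}$. ∎

A Banach space $V$ has the approximation property exactly when the map from the projective to the injective completion of $V\otimes_aW$ is one-to-one for every $W$ [15, Chapter 4]. So the hypothesis in [13] cannot be removed.

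**Corollary 1.** *Fix $r\ge1$. A Banach space $V$ has the approximation property if and only if, for every Banach space $W$, the tensors of rank at most $r$ form a weakly closed subset of the completed projective tensor product $V\widehat\otimes_\pi W$.*

**Example 3.** In Example 1 with $d=2$, replace $\Delta$ by $\sum_nn^{-1/2}\mathbf u_{nn}$. This functional is still unbounded for $\|\cdot\|_2$, so $\mathbf X=\ell_2(\mathbb N^2)\oplus_2\mathbb R$ and $\mathbf N\neq\{0\}$. Now every element of $\mathbf X^*$ is a compact operator. By Theorems 1 and 2, the sets of bounded rank are weakly sequentially closed and admit best approximations, but they are not weakly closed.

## 5 Weak limits for the projective norm

The norm in Example 1 contains a functional chosen for the purpose. We now show that invisible sequential limits also occur for the projective norm. By Example 3, this does not follow from the mere presence of invisible tensors.

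We shall build a biorthogonal system $(u_n,u_n^*)$ for which all long averages of the tensors $u_n\otimes u_n^*$ are close to each other. The counterexamples of Enflo [6] and Davie [4] to the approximation problem achieve this for one sequence of blocks, and the telescoping in Lemma 2 is modelled on Davie's argument. The additional difficulty here is to treat infinitely many overlapping sets of each size at once.

### 5.1 Auxiliary random vectors

Call a kernel on $I\times I$ *tame* if it is a uniform limit of kernels $\langle p_i,q_{i'}\rangle$, where $(p_i)$ and $(q_i)$ are bounded families in a Hilbert space. Direct sums and tensor products show that the tame kernels form a uniformly closed algebra under pointwise operations. It contains the products $u(i)v(i')$ of bounded functions, and the indicators $1[u(i)=v(i')]$ for arbitrary maps $u,v$. A tame kernel defines a weakly compact operator $\ell_1(I)\to\ell_\infty(I)$, because this operator is a norm limit of operators factoring through Hilbert spaces.

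**Lemma 1.** *Let $n$ be sufficiently large. Consider at most $\exp(n^{2/3})$ objects, each a traceless $n\times n$ matrix $Q$ or a vector $w\in\mathbb R^n$, of operator or Euclidean norm at most $3$. There is an orthonormal basis $(o_i)$ of $\mathbb R^n$ such that*
$$|\langle o_i,Qo_k\rangle|\le n^{-1/7},\qquad|\langle o_i,w\rangle|\le n^{-1/7}$$
*for all these objects and all $i,k$.*

*Proof.* Take a uniformly random orthonormal basis. The quantities $\langle o_i,w\rangle$ and $\langle o_i,Qo_i\rangle$ are $6$-Lipschitz functions of mean zero on the sphere. For $i\ne k$, the same holds for $\langle o_i,Qo_k\rangle$ on the sphere of $o_k^\perp$, conditionally on $o_k$. By Lévy's concentration inequality [11], each exceeds $n^{-1/7}$ in modulus with probability at most $C\exp(-cn^{5/7})$. There are at most $n^2\exp(n^{2/3})$ such events. ∎

Every random vector below takes finitely many values. We use two arbitrary outcomes $\omega,\omega'$, and a prime on a random vector denotes evaluation at $\omega'$. All estimates hold for all outcomes.

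**Lemma 2.** *Let $n$ be sufficiently large. Let $a$ be a random unit vector in $\mathbb R^n$ with at most $K$ values and $\mathbb E\,a\otimes a=I/n$. Let $\mathcal Q$ be a set of contractions of $\mathbb R^n$ with $3K\,\#\mathcal Q\le\exp(n^{2/3})$. Then there are an inner product space $H\supset\mathbb R^n$, random vectors $f_t,g_t\in H$ for $t\ge1$, and linear maps $\widehat Q$ on $H$ for $Q\in\mathcal Q$, with the following properties.*

*(a) The pair $(f_t-a,\,g_t-a)$ is centred and independent of $a$, and $\mathbb E\,f_t\otimes g_t=0$.*

*(b) The kernel $\langle f_t,\widehat Qg'_{t'}\rangle$, in the variables $(t,\omega)$ and $(t',\omega')$, is tame and satisfies*
$$\big|\langle f_t,\widehat Qg'_{t'}\rangle-\langle a,Qa'\rangle\big|\le40\,n^{-1/7}+\delta_{tt'}\frac{|\operatorname{tr}Q|}n .$$

*Proof.* Put $n_l=2^ln$ and $H_l=\mathbb R^{n_l}$, and let $H$ be the algebraic orthogonal sum of the $H_l$, $l\ge0$. For $Q\in\mathcal Q$, put
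$$\tau=\frac{\operatorname{tr}Q}n,\qquad Q_0=Q,\qquad Q_l=\tau I_{H_l}\ \ (l\ge1),\qquad\widehat Q=\bigoplus_lQ_l .$$

Start with $a_0=a$. Given $a_l\in H_l$, apply Lemma 1 in $H_l\oplus H_{l+1}$ to the traceless matrices $(-3Q_l)\oplus\frac32Q_{l+1}$ and to all values of $\sqrt3\,Q_la_l$ and $\sqrt3\,Q_l^Ta_l$. Pick a vector of the resulting basis and a sign, uniformly and independently of all other choices. Denote the components of this signed vector by $o^{(1)}\in H_l$ and $o^{(2)}\in H_{l+1}$, and put
$$b_l=\sqrt3\,o^{(1)},\qquad a_{l+1}=\sqrt{3/2}\;o^{(2)}.$$
Lemma 1 applies for $l=0$ by hypothesis. For $l\ge1$ it suffices to treat $\tau=1$, and $a_l$ has at most $3n_l$ values.

For $l\ge1$, apply Lemma 1 also in $H_l$ to the at most $9n_l$ values of $a_l$ and $b_l$. Let $c_l$ be a uniformly chosen signed vector of this basis, again independent of all other choices.

The vectors $a_l,b_l,c_l$ all have second moment $I_{H_l}/n_l$. The mixed second moment of any two different vectors of the whole family is zero. Define
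$$f_t=\sum_{l\le t}a_l+\Big(\sum_{l<t}b_l+c_t\Big),\qquad g_t=\sum_{l\le t}a_l-\Big(\sum_{l<t}b_l+c_t\Big).$$
Then (a) holds.

Expanding the inner product gives
$$\langle f_t,\widehat Qg'_{t'}\rangle=\langle a,Qa'\rangle-\tau\langle c_t,c'_{t'}\rangle+\sum_{l\ge0}\rho_l ,$$
where the $\rho_l$ are as follows.

- If $l<\min(t,t')$, then
$$\rho_l=\big[\langle a_{l+1},Q_{l+1}a'_{l+1}\rangle-\langle b_l,Q_lb_l'\rangle\big]+\langle b_l,Q_la_l'\rangle-\langle a_l,Q_lb_l'\rangle .$$
- If $l=\min(t,t')$, then $\rho_l$ is a sum of at most three terms $\pm\tau\langle x,y'\rangle$, where $x,y$ are two different ones of $a_l,b_l,c_l$.
- If $l>\min(t,t')$, then $\rho_l=0$.

The choice of the bases gives $|\rho_l|\le3n_l^{-1/7}$, and these bounds sum to less than $40n^{-1/7}$. Also $|\langle c_t,c'_{t'}\rangle|\le\delta_{tt'}$, since $c_t\in H_t$. This proves the estimate.

For fixed $l$, the kernel $\rho_l$ is a finite sum of inner products of bounded vectors, each multiplied by an indicator function of $t$ and one of $t'$. So $\rho_l$ is tame, as are the first two terms of the expansion. The series converges uniformly, which proves (b). ∎

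Let $\mathcal S_m$ be the set of $m\times m$ matrices with entries $0,\pm1$ and at most one non-zero entry in each row and column. For even $m$, let $\Sigma=\operatorname{diag}(I_{m/2},-I_{m/2})$.

**Lemma 3.** *Let $\varepsilon>0$, let $m$ be even and sufficiently large, and let $s$ be uniform on $\{\pm1\}^m$. There are a vector space $G$, random vectors $f_t,g_t\in G$ for $t\ge1$, defined jointly with $s$, and bilinear forms $B_P$ on $G$ for $P\in\mathcal S_m$, such that*
$$\mathbb E\,f_t\otimes g_t=0,\qquad\mathbb E\,f_t\otimes s=0,\qquad\mathbb E\,s\otimes g_t=0.\tag{5}$$
*Moreover, the kernels $B_P(f_t,g'_{t'})$ are tame, and*
$$\Big|\frac1m\langle s,Ps'\rangle-B_P(f_t,g'_{t'})\Big|\le\varepsilon\qquad\text{if }t\ne t'\text{ or }P=\Sigma.\tag{6}$$

*Proof.* By the Stone–Weierstrass theorem, there is a polynomial $p(x)=\sum_{q=2}^Lp_qx^q$ with $|p(x)-x|\le\varepsilon/2$ on $[-1,1]$. We fix it before choosing $m$. For $2\le q\le L$, put
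$$N_q=\binom mq,\qquad a^q(s)=N_q^{-1/2}\Big(\prod_{i\in S}s_i\Big)_{\#S=q}\in\mathbb R^{N_q}.$$
For each $P\in\mathcal S_m$ we have $a^q(Ps)=P_qa^q(s)$ for a matrix $P_q\in\mathcal S_{N_q}$.

For $\zeta\in[-1,1]^m$, let $\sigma_q(\zeta)$ be the average of $\prod_{i\in S}\zeta_i$ over all sets $S$ of size $q$. Comparing sampling with and without replacement gives
$$\Big|\sigma_q(\zeta)-\Big(\frac1m\sum_i\zeta_i\Big)^q\Big|\le\frac{q^2}m.$$
Apply this to $\zeta_i=s_i(Ps')_i$ and to the diagonal of $\Sigma$. We obtain
$$\Big|\langle a^q(s),P_qa^q(s')\rangle-\Big(\frac{\langle s,Ps'\rangle}m\Big)^q\Big|\le\frac{q^2}m,\qquad\frac{|\operatorname{tr}\Sigma_q|}{N_q}\le\frac{q^2}m.$$

The vector $a^q(s)$ has at most $2^m$ values, $\#\mathcal S_m\le(2m+1)^m$, and $N_q\ge\binom m2$ for large $m$. Since $m\log m=o(m^{4/3})$, Lemma 2 applies to $a^q(s)$ and the matrices $P_q$. It yields vectors $f^q_t,g^q_t$, whose auxiliary random choices we take independent of $s$ and independent for different $q$. Put
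$$f_t=\bigoplus_qf_t^q,\qquad g_t=\bigoplus_qg_t^q,\qquad B_P(f,g)=\sum_qp_q\langle f^q,\widehat{P_q}\,g^q\rangle .$$
The coordinates of $s,a^2(s),\dots,a^L(s)$ are multiples of distinct Walsh functions, so Lemma 2(a) gives (5). By Lemma 2(b), the kernels are tame and the left side of (6) is at most
$$\frac\varepsilon2+\sum_{q=2}^L|p_q|\Big(40N_q^{-1/7}+\frac{2q^2}m\Big).$$
This is at most $\varepsilon$ for large $m$. ∎

### 5.2 The construction of the space

**Theorem 3.** *There are a separable reflexive Banach space $R$ and weakly null sequences $(x_n)$ in $R$ and $(x_n^*)$ in $R^*$ such that $x_n\otimes x_n^*$ converges weakly in $R\widehat\otimes_\pi R^*$ to a non-zero invisible tensor.*

*Consequently, if $V_1=R$, $V_2=R^*$ and $\mathbf X$ is the projective completion of $\mathbf V_D$, then $\mathcal{FT}_{\le\mathfrak r}$ is not weakly sequentially closed, whatever the tree, the positive ranks and the remaining spaces $V_j$.*

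*Proof.* **Step 1: the vectors.** Put $m_0=1$. For $k\ge1$, choose an even $m_k\ge k^6m_{k-1}$ to which Lemma 3 applies with $\varepsilon=k^{-3}$. For each $k$, enumerate all injections $\{1,\dots,m_k\}\to\mathbb N$ as $\pi_{k,t}$, $t\ge1$. Let $J_{k,t}:\mathbb R^{m_k}\to c_{00}$ send $e_i$ to $e_{\pi_{k,t}(i)}$, and let $G_{k,t}$ be a copy of the space $G$ obtained for $m_k$.

In the algebraic direct sum $E=c_{00}\oplus\bigoplus_{k,t}G_{k,t}$, define
$$\xi_{k,t}=k\big(m_k^{-1/2}J_{k,t}s+f_t\big),\qquad\eta_{k,t}=k\big(m_k^{-1/2}J_{k,t}\Sigma s+g_t\big),$$
where $f_t,g_t$ are placed in $G_{k,t}$. By (5),
$$\mathbb E\,\xi_{k,t}\otimes\eta_{k,t}=\frac{k^2}{m_k}\sum_{i=1}^{m_k}\Sigma_{ii}\,e_{\pi_{k,t}(i)}\otimes e_{\pi_{k,t}(i)}.\tag{7}$$

Let $I$ be the disjoint union of $\mathbb N$ and the set of triples $(k,t,\omega)$, where $\omega$ runs through the finitely many outcomes of $(s,f_t,g_t)$. This set is countable. For $i=(k,t,\omega)$, put $\xi_i=\xi_{k,t}(\omega)$ and $\eta_i=\eta_{k,t}(\omega)$, and say that $i$ has level $k$. For $n\in\mathbb N$, put $\xi_n=\eta_n=e_n$, with level $0$.

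**Step 2: a bounded kernel.** Define a bilinear form $B$ on $E$ as follows. On $c_{00}\times c_{00}$ it is the standard inner product. On $G_{k,t}\times G_{k,t'}$ it is $-B_P$, where
$$P=P(t,t')=J_{k,t}^TJ_{k,t'}\Sigma\in\mathcal S_{m_k}.$$
On all other pairs of summands it is zero. Put $\mathcal B(i,i')=B(\xi_i,\eta_{i'})$.

Since $P(t,t)=\Sigma$, estimate (6) gives $|\mathcal B|\le1/k$ when both indices have level $k\ge1$. If the levels are $k>k'\ge1$, in either order, only the components in $c_{00}$ contribute, and
$$|\mathcal B|\le kk'\sqrt{m_{k'}/m_k}\le1/k .$$
For levels $k\ge1$ and $0$ we have $|\mathcal B|\le k\,m_k^{-1/2}\le1/k$. On level $0$ we have $\mathcal B(n,n')=\delta_{nn'}$.

**Step 3: the kernel is tame.** By Step 2, $\mathcal B$ is the uniform limit of its truncations to finitely many levels. It therefore suffices to consider one pair of levels. There the contribution of $c_{00}$ is an inner product of bounded vectors. The only other contribution occurs for equal levels $k\geq1$, and it is
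$$-k^2\sum_{P\in\mathcal S_{m_k}}1[P(t,t')=P]\;B_P(f_t,g'_{t'}).$$
Each indicator is a polynomial in the kernels $1[\pi_{k,t}(i)=\pi_{k,t'}(i')]$, $1\le i,i'\le m_k$. Hence this sum is tame by Lemma 3.

**Step 4: the space.** Every weakly compact operator factors through a reflexive space [5]. So the operator with kernel $\mathcal B$ can be written as $TS$, with $S:\ell_1(I)\to R$, $T:R\to\ell_\infty(I)$ and $R$ reflexive. Passing to a subspace and then to a quotient, we may assume that $S$ has dense range and that $T$ is one-to-one. In particular, $R$ is separable.

Let $u_i=Se_i$, and let $u_i^*\in R^*$ be the $i$-th coordinate of $T$. Then $u_{i'}^*(u_i)=B(\xi_i,\eta_{i'})$. Since the $u^*_i$ separate the points of $R$, every linear relation among the $\xi_i$ holds for the $u_i$. Since the $u_i$ span a dense subspace, every linear relation among the $\eta_i$ holds for the $u_i^*$. Thus $\xi_i\mapsto u_i$ and $\eta_i\mapsto u_i^*$ define linear maps on the respective spans, and we may apply their tensor product to (7).

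For a finite non-empty $A\subset\mathbb N$, put
$$\mathbf z_A=\frac1{\#A}\sum_{n\in A}u_n\otimes u_n^*.$$
The image of the left side of (7) has projective norm at most $C=\|S\|\,\|T\|$. Therefore
$$\|\mathbf z_A-\mathbf z_{A'}\|_\wedge\le2C/k^2$$
for all disjoint $A,A'$ of size $m_k/2$. Averaging over subsets extends this to disjoint sets of size at least $m_k/2$. Comparison with a third set gives the bound $4C/k^2$ without disjointness.

**Step 5: the limit.** It follows that $\mathbf z_A$ converges in norm to some $\mathbf z\in R\widehat\otimes_\pi R^*$ as $\#A\to\infty$. This implies $u_n\otimes u_n^*\rightharpoonup\mathbf z$. Indeed, otherwise there are a continuous functional $\phi$ and $\delta>0$ with $\phi(u_n\otimes u_n^*)\ge\phi(\mathbf z)+\delta$ for infinitely many $n$, and averaging over these $n$ gives a contradiction. The trace $x\otimes x^*\mapsto x^*(x)$ is continuous for the projective norm, so $\operatorname{tr}\mathbf z=1$.

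By reflexivity, along a subsequence $u_n\rightharpoonup u$ and $u_n^*\rightharpoonup u^*$. Biorthogonality gives $u_n^*(u)=0$ for all $n$, and hence $u^*(u)=0$. The sequences $x_n=u_n-u$ and $x_n^*=u_n^*-u^*$ are weakly null, and
$$x_n\otimes x_n^*\rightharpoonup\mathbf z-u\otimes u^*.$$
This limit has trace $1$. It is invisible because the factors are weakly null. Multiplying by fixed non-zero vectors of $V_3,\dots,V_d$ proves the last assertion. ∎

**Remark 2.** We do not claim that $R\widehat\otimes_\pi R^*$ is reflexive. By Theorem 1, an example in order two with reflexive projective completion would amount to a reflexive space $\mathcal L(V_1,V_2^*)$ containing a non-compact operator. Its existence is not decided here.
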